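# Revenue Maximization with Equal-Size Jobs in Green Data Centers: Given a Forecast, the Optimal Randomized Ratio Is ln(1/v) + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study net profit maximization in a green data center whose jobs share one processing time and one machine requirement and must be scheduled or rejected on arrival. Let $v\in(0,1]$ be the fraction of a job's revenue that remains when it runs entirely on on-peak brown energy. We assume an exact energy forecast reaching one processing time past the arriving job's deadline. Wang, Zhang, Yang and Li state a competitive ratio of at most $1.25$ for equal-size jobs. That bound is unattainable in general. We prove that the optimal randomized ratio, in the worst case over the processing time, lies between $\ln(1/v)+1$ and $\ln(1/v)+14$, for arbitrary deadlines and every number of machines. It is exactly $1+\ln(1/v)$ when deadlines follow the order of arrival, as they do under a common service quality. For arbitrary deadlines we also give a deterministic algorithm whose guarantee tends to $\ln(1/v)+3$ as the number of jobs that can run simultaneously grows.

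## I. Introduction

This paper concerns the online scheduling of jobs in a data center with two energy sources. *Green energy* is free but intermittent and cannot be stored. *Brown energy* is always available, at a price that varies over time. By accepting a job now, the center may lose the machines it needs for a later job that could use more green energy.

Wang, Zhang, Yang and Li [1] call this problem GDC-RM. Their main theorem states that the algorithm Random-Fit has competitive ratio at most $1.25$ when all jobs have the same processing time and machine requirement. Its proof examines inputs with two slots and at most two one-slot jobs, and the conclusion does not extend to all inputs. At the prices used in [1], jobs of length two already force a ratio above $1.70$ on every algorithm.

We determine the correct guarantee up to an additive constant, and exactly for a common service quality. Let $v>0$ be the on-peak profit margin and let $m$ be the number of jobs that can run simultaneously. The following results assume equal-size jobs, decisions on arrival, and the forecast specified in Section I-A.

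| Deadlines | Algorithm | Competitive ratio |
|---|---|---|
| no slack | any randomized algorithm | at least $1+\ln(1/v)$ in the limit of long jobs (Theorem 1) |
| in order of arrival | Threshold-Fit, randomized | $1+\ln(1/v)$ (Theorem 2) |
| arbitrary | Grid-Fit, randomized | $14+\ln(1/v)$ (Theorem 3) |
| arbitrary | Ladder-Fit, deterministic | $2+(m+1)\big((e/v)^{1/m}-1\big)$ (Theorem 4) |

Every row holds for every $m$. Theorem 3 is the main result.

Three effects make it hard to obtain the coefficient $1$ in front of the logarithm. A reservation can block jobs on both of its sides. An accepted job may be one that the optimum uses elsewhere. Overlapping jobs also compete for the same green energy. We show that together these effects cost only an additive constant.

### A. Problem formulation

We use the model of [1], restricted to the jobs covered by its main theorem. The notation $[a,b)$ stands for the slots $a,\dots,b-1$.

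*Machine resources.* There are $M$ machines. Each job needs $q\le M$ of them for $p$ consecutive slots, without preemption. At most $m=\lfloor M/q\rfloor$ jobs can run at once. We group the machines into $m$ *lanes* of $q$ machines each.

*Job requests.* Jobs arrive one at a time, in nondecreasing order of release time. Job $j$ has an integer release time $r_j$ and an integer deadline $d_j\ge r_j+p$. It must run inside its *window* $I_j=[r_j,d_j)$. On its arrival, the algorithm irrevocably rejects it or assigns it a lane and a start $s$ with $r_j\le s\le d_j-p$.

*Time-sensitive revenue.* A completed job pays $\beta pq$. A least service quality $L_j\in(0,1]$ corresponds to the deadline $d_j=r_j+\lfloor p/L_j\rfloor$. An input is *agreeable* if its deadlines are nondecreasing in order of arrival. Inputs with a common service quality $L_j=L$ are agreeable.

*Time-sensitive energy costs.* A busy machine uses one unit of energy per slot. Slot $u$ has $\gamma_u\ge0$ free green units. Further units cost $B_u\in\{B^n,B^d\}$ each, where $0\le B^n\le B^d<\beta$. The *margin* is
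$$v=1-B^d/\beta\in(0,1],$$
which is called $v_{on}$ in [1].

The algorithm knows $M,p,q,\beta$ and $B^d$. When job $j$ arrives, it also knows $\gamma_u$ and $B_u$ for $u\in[r_j,d_j+p)$. Threshold-Fit and Ladder-Fit use this forecast only inside $I_j$, as Random-Fit does. The lower bounds hold even if all energy data are known from the start.

*Objective.* We maximize revenue minus brown energy cost, measured in units of $\beta pq$. Let $\ell_A(u)$ be the number of jobs that a schedule $A$ runs in slot $u$. Define
$$g_u(i)=\frac{qB^d-B_u\big((qi-\gamma_u)^+-(q(i-1)-\gamma_u)^+\big)}{\beta pq}\qquad(i\ge1).$$
This is what the $i$-th job in slot $u$ saves relative to on-peak brown energy. The net profit of $A$ is
$$F(A)=v|A|+\sum_u\sum_{i=1}^{\ell_A(u)}g_u(i),\qquad\text{where}\quad \frac{1-v}{p}\ge g_u(1)\ge g_u(2)\ge\dots\ge0. \tag{1}$$
Theorems 2–4 use only (1), so they also cover any convex energy costs that can be written in this form.

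The *gain* from adding to $A$ a job that starts at $s$ is
$$\mu_A(s)=v+\sum_{u\in[s,s+p)}g_u(\ell_A(u)+1)\in[v,1].$$
Gains cannot increase when loads increase.

### B. Related work

The model grew out of the GreenSlot scheduler [2]. Random-Fit appears in [1] and in the earlier paper [3]. For $p=1$, the problem is a case of vertex-weighted online matching, for which Aggarwal et al. [4] give the ratio $e/(e-1)$.

When $v=1$, the objective is the number of completed equal-length jobs. Goldman, Parwatikar and Suri [5] prove a randomized lower bound of $4/3$ on one machine, which already conflicts with the bound $1.25$. Ding et al. [6] achieve $1/(1-(m/(m+1))^m)$ with deterministic decisions on arrival. Ebenlendr and Sgall [7] show that its limit $e/(e-1)$ is optimal for such algorithms.

Logarithmic ratios, exponentially spaced thresholds and lower bounds built from rising offers are standard in one-way trading and online booking [8], [9]. We use all of these ideas. The closest result is that of Nekouyan et al. [10], who obtain the optimal ratio $1+\ln(v_{\max}/v_{\min})$ for rentals of fixed duration. Their requests start on arrival and have fixed values. Theorem 2 reaches the same expression when the start must be chosen and a job's profit depends on the other jobs.

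Sun et al. [11] give order-optimal logarithmic ratios for knapsacks with small departing items. Ekbatani et al. [12] obtain $\ln(RD)+3\ln\ln\max\{R,D\}+O(1)$ for reward range $R$ and duration range $D$. Their result is for large capacities and does not allow advance booking. We know of no earlier bound $\ln(1/v)+O(1)$ that covers flexible windows and shared green energy.

Our algorithms borrow two further ideas. Splitting time into odd and even blocks of length $p$ is used by Fung, Poon and Zheng [13]. Offering a request to a sequence of resources in turn is used by Awerbuch et al. [14].

## II. Online Algorithms

We begin with lower bounds. We then give the two randomized algorithms and finish with the deterministic one.

**Definition 1 (Competitive ratio).** An algorithm is *$c$-competitive* if there is a constant $\delta$ such that $c\cdot\mathbb E[F(A)]\ge F(O)-\delta$ on every input. Here $A$ is its schedule and $O$ is an optimal offline schedule. The input is chosen without knowledge of the algorithm's random choices.

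Our upper bounds hold with $\delta=0$. Our lower bounds allow any $\delta$.

### A. Lower bounds for all online algorithms

Put $h=(1-v)/p$ and $W_i=v+ih$, and define
$$c_p=1+\sum_{i=1}^{p-1}\frac{h}{W_i}.$$
Since $h/W_i\ge\ln(W_{i+1}/W_i)$ and $W_p=1$,
$$c_p\ \ge\ 1+\ln\frac1{v+(1-v)/p}.$$
The right side tends to $1+\ln(1/v)$ as $p\to\infty$.

**Theorem 1.** *Fix any $M$ and $q$.*

*(a) For every $p$, no randomized algorithm has ratio below $c_p$, even if all jobs have service quality $L=1$.*

*(b) Fix a common service quality $L\in(0,1]$. For all sufficiently small $v$, the optimal ratio, in the worst case over $p$, is at least*
$$\ln(1/v)-\ln\ln(1/v)-\ln(1/L).$$

*Proof.* Let $D=\lfloor p/L\rfloor$ and fix $i_0\in\{0,\dots,p-1\}$. We describe one round of a random input, with time shifted so that the round occupies $[-D,p)$. All its slots are on-peak. Each slot of $[0,p)$ has $mq$ green units, and the other slots have none.

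Draw $Y\in\{i_0,\dots,p-1\}$ with $\Pr[Y\ge i]=W_{i_0}/W_i$. For $i=i_0,\dots,Y$, release a batch of $m$ jobs with window $[i-D,i)$. A job of batch $i$ earns at most $W_i$, and exactly $W_i$ at its latest start. Running the last batch therefore gives the optimum an expected profit of at least
$$m\,\mathbb E[W_Y]=mW_{i_0}\Big(1+\sum_{i=i_0+1}^{p-1}\frac h{W_i}\Big).$$

Fix the algorithm's random choices. Let $y_i$ be the number of jobs of batch $i$ that it schedules to cover slot $-1$, if that batch arrives. Decisions are made on arrival, so $y_i$ does not depend on later batches. Feasibility when $Y=p-1$ gives $\sum_i y_i\le m$. These jobs earn in expectation at most
$$\sum_i\Pr[Y\ge i]\,y_iW_i\le mW_{i_0}.$$

Every job starts no later than slot $-1$. Hence all other accepted jobs lie inside $[-D,-1)$ and earn $v$ each. There are at most $mK$ of them, where $K=\lfloor(D-1)/p\rfloor<1/L$.

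Repeat the round independently in disjoint periods. The bound on the algorithm holds conditionally on all earlier rounds, and $\delta$ becomes negligible as the number of rounds grows. Every competitive ratio $c$ thus satisfies
$$c\ \ge\ \frac{1+\sum_{i=i_0+1}^{p-1}h/W_i}{1+Kv/W_{i_0}}. \tag{2}$$

For (a), take $i_0=0$ and note that $K=0$.

For (b), put $\Lambda=\ln(1/v)$ and $R=\ln(\Lambda/L)$. For small $v$ we have $v\le v\Lambda/L<1$, and so $R\ge0$. Let $p\to\infty$, choosing $i_0$ so that $W_{i_0}\to v\Lambda/L$. The lower limit of the right side of (2) is at least $(1+\Lambda-R)/(1+1/\Lambda)\ge\Lambda-R$. ∎

**Corollary 1.** *If $p=2$ and $v<3/5$, no online algorithm is $1.25$-competitive.*

*Proof.* We have $c_2=2/(1+v)>5/4$. ∎

### B. Randomized algorithm Threshold-Fit

Given a threshold $\theta$, call a start $s$ *open* for a schedule $A$ if $\mu_A(s)\ge\theta$ and $\ell_A(u)<m$ for all $u\in[s,s+p)$.

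> **Algorithm 1: Threshold-Fit**
>
> 1. Let $c=1+\ln(1/v)$. Draw $\theta$ once. It equals $v$ with probability $1/c$ and has density $1/(c\theta)$ on $(v,1]$.
> 2. Give each arriving job $j$ the earliest open start $s$ with $r_j\le s\le d_j-p$. Reject $j$ if there is none.

A start that is not open never becomes open, so the chosen starts are nondecreasing. A lane that is idle in the first slot of a new job is therefore idle from then on and can receive the job.

**Theorem 2.** *On agreeable inputs with equal-size jobs, Threshold-Fit is $(1+\ln(1/v))$-competitive for all $M,p,q$.*

*Proof.* Number the jobs by arrival. Suppose $O$ starts jobs $j<j'$ at times $t>t'$. Then
$$r_j\le r_{j'}\le t'<t\le d_j-p\le d_{j'}-p,$$
so the two starts can be exchanged. We may thus assume that $O$ starts its jobs in order of arrival.

Add the jobs of $O$ in this order, and let $w_j\in[v,1]$ be the gain of job $j$. Let $n(\theta)$ count the jobs with $w_j\ge\theta$. Then
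$$F(O)=\sum_{j\in O}w_j=v\,n(v)+\int_v^1n(\theta)\,d\theta. \tag{3}$$

Fix $\theta$ and keep only the jobs with $w_j\ge\theta$. Call them $j_1<j_2<\dots$, with starts $t_1\le t_2\le\dots$. Deleting jobs only lowers loads, so $t_l$ is open for the schedule $O'$ formed by $j_1,\dots,j_{l-1}$.

We claim that for each $l\le n(\theta)$ the algorithm accepts an $l$-th job, that this job's number is at most $j_l$, and that its start $s_l$ is at most $t_l$. Assume this for all smaller indices, and let $A'$ consist of the first $l-1$ accepted jobs.

Consider a slot $u\ge t_l$ and an index $i<l$. If $u\in[s_i,s_i+p)$, then $u\in[t_i,t_i+p)$, because $s_i\le t_i\le u$. Hence $\ell_{A'}(u)\le\ell_{O'}(u)$ for all $u\ge t_l$, and $t_l$ is open for $A'$.

All jobs of $A'$ arrive before $j_l$. If no further job is accepted before $j_l$ arrives, then $j_l$ is accepted. So the $l$-th accepted job $j$ exists and satisfies $j\le j_l$, which gives $r_j\le t_l$. If $t_l\le d_j-p$, then $s_l\le t_l$ because the earliest open start is chosen. Otherwise $s_l\le d_j-p<t_l$. This proves the claim.

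Each accepted job gains at least $\theta$, so the run earns at least $\theta\,n(\theta)$. Averaging over $\theta$ and using (3) gives $c\cdot\mathbb E[F(A)]\ge F(O)$. ∎

**Corollary 2.** *For every $M$ and $q$, the optimal randomized ratio on agreeable inputs, in the worst case over $p$, is exactly $1+\ln(1/v)$. The same holds for a common service quality $L$, in the worst case over $p$ and $L$.*

*Proof.* Combine Theorems 1(a) and 2. ∎

With arbitrary deadlines, Threshold-Fit loses at least a factor of two. Take $m=1$, $p\ge2$, on-peak slots without green energy, and two jobs with windows $[0,2p+1)$ and $[1,p+1)$. The optimum runs both. Threshold-Fit runs one if $\theta=v$ and none otherwise, so its ratio is at least $2+2\ln(1/v)$. The next algorithm removes this factor from the logarithmic term.

### C. Randomized algorithm Grid-Fit

Divide time into *cells* $Z_k=[kp,(k+1)p)$. A window that meets a cell meets it in a suffix, possibly the whole cell, or in a proper prefix.

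Later jobs can only reach shorter suffixes of a cell. A greedy rule therefore collects a constant fraction of the savings in suffixes. Savings in prefixes need a random threshold, but each job has at most one such prefix. The remaining difficulty is that jobs serving adjacent cells can collide. We show that two colliding jobs together cover a whole cell, and that greedy rules can pay for the resulting loss.

For a job $j$ whose window meets $Z_k$ and a lane $i$, define
$$a_j(k,i)=\sum_{u\in I_j\cap Z_k}g_u(i),\qquad T(k,i)=\sum_{u\in Z_k}g_u(i).$$
The *offer* $(j,k,i)$ has *value* $a_j(k,i)\in[0,1-v]$ and *place* $(k,i)$. Taking it means running $j$ on lane $i$ as follows.

- **Suffix offer:** $d_j\ge(k+1)p$. The job starts at $\max\{r_j,kp\}$ and runs inside $Z_k\cup Z_{k+1}$.
- **Prefix offer:** $kp<d_j<(k+1)p$. The job starts at $d_j-p$ and runs inside $Z_{k-1}\cup Z_k$. Here $r_j<kp$, so $I_j\cap Z_k=[kp,d_j)$.

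In both cases the job stays inside its window and covers all of $I_j\cap Z_k$. A prefix offer is *heavy* if its value is at least $T(k,i)/2$.

For $b\in\{0,1\}$ and $x>0$ we use three families of offers:

- $\mathcal S_b$ consists of the suffix offers with $k\equiv b\pmod2$.
- $\mathcal H_b$ consists of the heavy prefix offers with $k\equiv b\pmod 2$.
- $\mathcal P_x$ consists of the prefix offers of value at least $x$, in cells of both parities.

> **Algorithm 2: Grid-Fit**
>
> 1. Let $c=14+\ln(1/v)$. Draw a family $\mathcal F$ once:
>    - each of $\mathcal S_0,\mathcal S_1$ with probability $4/c$;
>    - each of $\mathcal H_0,\mathcal H_1$ with probability $3/c$;
>    - $\mathcal P_x$ with density $1/(c(v+x))$ for $x\in(0,1-v]$.
> 2. When a job arrives, consider its offers in $\mathcal F$ whose lane is idle for the required $p$ slots. Take one of largest value, even if that value is zero. Reject the job if there is none.

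The probabilities sum to one because $\int_0^{1-v}dx/(v+x)=\ln(1/v)$.

**Theorem 3.** *For equal-size jobs with arbitrary deadlines, Grid-Fit is $(14+\ln(1/v))$-competitive for all $M,p,q$.*

Write $A(\mathcal F)$ for the schedule produced with family $\mathcal F$, and $F(\mathcal F)$ for its profit. If the set of busy lanes in slot $u$ is $U$, then $\sum_{i\in U}g_u(i)\le\sum_{i=1}^{|U|}g_u(i)$. By (1), every feasible schedule $A$ made of offers therefore satisfies
$$F(A)\ \ge\sum_{(j,k,i)\text{ taken}}\big(v+a_j(k,i)\big). \tag{4}$$

A set of offers is a *matching* if no two share a job or a place. Let $\nu_{\mathcal F}(x)$ be the largest size of a matching in $\mathcal F$ whose offers all have value at least $x$.

**Lemma 1.** *For $b\in\{0,1\}$,*
$$v\,\nu_{\mathcal S_b}(0)+\int_0^\infty\nu_{\mathcal S_b}(x)\,dx\le2F(\mathcal S_b),\qquad \int_0^\infty\nu_{\mathcal H_b}(x)\,dx\le3F(\mathcal H_b).$$

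*Proof.* Let $\mathcal F$ be $\mathcal S_b$ or $\mathcal H_b$, and let $N(x)$ count the offers of value at least $x$ that the run takes. The family uses cells of one parity, so two of its offers on the same lane overlap only if they have the same place.

Take a matching in $\mathcal F$ with values at least $x\ge0$, and consider one of its offers $(j,k,i)$. If the place $(k,i)$ is unused when $j$ arrives, then $j$ takes some offer of value at least $x$. The jobs of the matching are distinct, so this happens at most $N(x)$ times.

Otherwise an earlier job $j'$ has taken the place. For $\mathcal S_b$, the inequality $r_{j'}\le r_j$ gives $a_{j'}(k,i)\ge a_j(k,i)\ge x$. For $\mathcal H_b$, we have $a_{j'}(k,i)\ge T(k,i)/2\ge x/2$. The places of the matching are distinct, so
$$\nu_{\mathcal S_b}(x)\le2N(x)\qquad\text{and}\qquad\nu_{\mathcal H_b}(x)\le N(x)+N(x/2)$$
in the respective runs. By (4), a run earns at least $vN(0)+\int_0^\infty N(x)\,dx$. Integrating proves both bounds. ∎

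Let $J_k$ be the set of all input jobs with $kp<d_j<(k+1)p$. These sets are disjoint. List $J_k$ as $j_{k,1},j_{k,2},\dots$ by nonincreasing deadline, and put
$$P_k=\sum_{i=1}^{\min\{m,|J_k|\}}a_{j_{k,i}}(k,i).$$

**Lemma 2.** $F(O)\le2F(\mathcal S_0)+2F(\mathcal S_1)+\sum_kP_k$.

*Proof.* Let $X_k$ be the set of jobs that $O$ runs in some slot of $Z_k$ and that have $d_j\ge(k+1)p$. Every other job that $O$ runs in $Z_k$ belongs to $J_k$. Order $X_k$ by release time. For each $i\le\min\{m,|X_k|\}$, select the suffix offer of its $i$-th job at place $(k,i)$.

Suppose that in slot $u\in Z_k$ the optimum runs $y$ jobs of $X_k$ and $z$ jobs of $J_k$, where $y+z\le m$. The first $y$ jobs of $X_k$ are then released by slot $u$, so their windows contain $u$. The first $z$ jobs of $J_k$ have deadlines after $u$, so their windows contain $u$ as well. Moreover,
$$\sum_{i=1}^{y+z}g_u(i)\le\sum_{i=1}^{y}g_u(i)+\sum_{i=1}^{z}g_u(i).$$
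Summing over all slots shows that $F(O)-v|O|$ is at most the total value of the selected offers plus $\sum_kP_k$.

The jobs that $O$ starts in $Z_k$ all belong to $X_k$. They all run in the last slot of $Z_k$, so there are at most $\min\{m,|X_k|\}$ of them. Hence at least $|O|$ offers are selected, and
$$F(O)\le\sum_{(j,k,i)\text{ selected}}\big(v+a_j(k,i)\big)+\sum_kP_k.$$

A job runs in at most one cell of each parity. The selected offers of parity $b$ therefore form a matching in $\mathcal S_b$. They contribute at most $v\,\nu_{\mathcal S_b}(0)+\int_0^\infty\nu_{\mathcal S_b}(x)\,dx$ to the first sum, and Lemma 1 completes the proof. ∎

Let $n_k(x)$ be the number of terms of $P_k$ that are at least $x$, so that $P_k=\int_0^{1-v}n_k(x)\,dx$. The value of a prefix offer in $Z_k$ is nondecreasing in the deadline and nonincreasing in the lane. The terms of $P_k$ are therefore nonincreasing, and
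$$a_{j_{k,l}}(k,i)\ge x\qquad\text{for all } l,i\le n_k(x). \tag{5}$$

The next lemma accounts for the collisions.

**Lemma 3.** *For every $x>0$,*
$$\sum_kn_k(x)\ \le\ |A(\mathcal P_x)|+\sum_{b=0}^{1}\big(\nu_{\mathcal S_b}(x)+\nu_{\mathcal H_b}(x)\big).$$

*Proof.* Consider the complete run with family $\mathcal P_x$. Suppose it accepts $\alpha_k$ jobs of $J_k$, and put $\lambda_k=(n_k(x)-\alpha_k)^+$. Then
$$\sum_kn_k(x)\le|A(\mathcal P_x)|+\sum_k\lambda_k.$$

At least $\lambda_k$ of the first $n_k(x)$ jobs of $J_k$ are rejected. At least $\lambda_k$ of the places $(k,i)$ with $i\le n_k(x)$ are never used. Form $\lambda_k$ disjoint pairs, each consisting of one such job and one such place.

Consider a pair with job $j$ and place $(k,i)$. By (5), the offer $(j,k,i)$ belongs to $\mathcal P_x$. Since $j$ was rejected, an earlier job $j'$ on lane $i$ overlaps $[d_j-p,d_j)$. That job runs in $[d_{j'}-p,d_{j'})$, so $|d_{j'}-d_j|<p$. The place $(k,i)$ is unused, so $j'$ belongs to $J_{k+1}$ or $J_{k-1}$. We associate with the pair an offer of value at least $x$.

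1. *The job $j'$ is in $J_{k+1}$.* Then $r_{j'}\le r_j<kp$ and $d_{j'}>(k+1)p$, so $I_{j'}$ contains $Z_k$. Associate the suffix offer $(j',k,i)$. Its value is $T(k,i)\ge a_j(k,i)\ge x$.

2. *The job $j'$ is in $J_{k-1}$ and the offer $(j',k-1,i)$ is heavy.* Associate that offer. The run took it, so its value is at least $x$.

3. *The job $j'$ is in $J_{k-1}$ and the offer $(j',k-1,i)$ is not heavy.* We have $r_j\le d_j-p<d_{j'}<kp<d_j$, so $I_j$ contains $[d_{j'},kp)$. Associate the suffix offer $(j,k-1,i)$. Its value is at least
$$T(k-1,i)-a_{j'}(k-1,i)>a_{j'}(k-1,i)\ge x.$$

We check that the associated offers, over all $k$, form two matchings. In case 2, different pairs give different offers taken by the run. These form a matching of heavy offers.

Now consider cases 1 and 3 together. Within either case, different pairs give different places. The places in case 1 are unused by the run, while those in case 3 are used. So all the places are distinct.

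The jobs are distinct too. In case 1 they are accepted jobs occupying the distinct places $(k+1,i)$. In case 3 they are rejected jobs, each of which belongs to only one pair. Cases 1 and 3 therefore give a matching of suffix offers.

Splitting both matchings by parity yields $\sum_k\lambda_k\le\sum_b(\nu_{\mathcal S_b}(x)+\nu_{\mathcal H_b}(x))$. ∎

*Proof of Theorem 3.* Integrate Lemma 3 over $x\in(0,1-v]$ and apply Lemma 1. This gives
$$\sum_kP_k\le\int_0^{1-v}|A(\mathcal P_x)|\,dx+2\sum_bF(\mathcal S_b)+3\sum_bF(\mathcal H_b).$$
By Lemma 2,
$$F(O)\le4\sum_bF(\mathcal S_b)+3\sum_bF(\mathcal H_b)+\int_0^{1-v}|A(\mathcal P_x)|\,dx. \tag{6}$$
Inequality (4) gives $|A(\mathcal P_x)|\le F(\mathcal P_x)/(v+x)$. The right side of (6) is thus at most $c$ times the expected profit of Grid-Fit. ∎

**Corollary 3.** *For arbitrary deadlines and every $M$ and $q$, the optimal randomized ratio, in the worst case over $p$, lies between $\ln(1/v)+1$ and $\ln(1/v)+14$.*

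*Proof.* Combine Theorems 1(a) and 3. ∎

With a flat tariff and green supplies that power whole lanes, the same proof locates the optimum for each individual job length.

**Corollary 4.** *Suppose $v<1$, every $B_u$ equals $B^d$, and every $\gamma_u$ is a multiple of $q$. For arbitrary deadlines and all $M,p,q$, the optimal randomized ratio lies between $c_p$ and $c_p+13$.*

*Proof.* The inputs of Theorem 1(a) satisfy the assumptions, which gives the lower bound.

For the upper bound, each $g_u(i)$ is $0$ or $h$. Prefix offers therefore have values in $\{0,h,\dots,(p-1)h\}$, and the integral in (6) equals
$$\sum_{i=1}^{p-1}h\,|A(\mathcal P_{ih})|\le\sum_{i=1}^{p-1}\frac h{W_i}F(\mathcal P_{ih}).$$
Draw each $\mathcal S_b$, $\mathcal H_b$ and $\mathcal P_{ih}$ with probability proportional to $4$, $3$ and $h/W_i$, respectively. These weights sum to $c_p+13$. ∎

By Theorem 1(b), no fixed amount of slack gives a ratio independent of the prices. Such a ratio becomes possible if we also relax the requirement to decide on arrival.

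**Corollary 5.** *Suppose every job has $L_j\le1/2$ and the decision on a job may be postponed until its start. Then there is a $6$-competitive randomized algorithm for all $M,p,q$ and $v$.*

*Proof.* A job of $J_k$ has $r_j\le d_j-2p<(k-1)p$, and its prefix offers start after $(k-1)p$. So all of $J_k$ is known before any of these offers must start. For either parity $b$, an online algorithm can therefore take exactly the offers that define $P_k$ for all $k\equiv b\pmod 2$. These do not collide, and by (4) they earn at least $\sum_{k\equiv b}P_k$.

Run each of these two algorithms with probability $1/6$. Run step 2 of Grid-Fit on each of $\mathcal S_0,\mathcal S_1$ with probability $1/3$. Lemma 2 gives the ratio $6$. ∎

### D. Deterministic algorithm Ladder-Fit

With many lanes, different thresholds can be used side by side. This removes the randomness and lowers the additive constant.

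Fix numbers $0=x_0\le x_1\le\dots\le x_m$ with $x_m\ge1$. Give lane $i$ the threshold $\theta_i=\max\{v,x_{i-1}\}$. A start $s$ is *open on lane $i$* if that lane is idle in $[s,s+p)$ and $\mu_A(s)\ge\theta_i$, where $A$ is the current schedule on all lanes.

> **Algorithm 3: Ladder-Fit**
>
> 1. When job $j$ arrives, find the highest-numbered lane that has an open start $s$ with $r_j\le s\le d_j-p$.
> 2. Assign $j$ to the earliest such start on that lane. Reject $j$ if no lane qualifies.

**Theorem 4.** *For equal-size jobs with arbitrary deadlines, Ladder-Fit is $c$-competitive for every $c\ge1$ such that*
$$(m+1)x_i-mx_{i-1}\le(c-1)\theta_i+v\qquad(1\le i\le m). \tag{7}$$
*A suitable choice of the $x_i$ gives*
$$c=2+(m+1)\big((e/v)^{1/m}-1\big),$$
*which tends to $3+\ln(1/v)$ as $m\to\infty$.*

*Proof.* Let $A$ be the final schedule. For a job $j$ that $O$ starts at $t_j$, put $w_j=\mu_A(t_j)$. In each slot $u$,
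$$\sum_{i\le\ell_O(u)}g_u(i)\le\sum_{i\le\ell_A(u)}g_u(i)+\ell_O(u)\,g_u(\ell_A(u)+1).$$
Summing over the slots gives
$$F(O)\le F(A)-v|A|+\sum_{j\in O}w_j. \tag{8}$$

Fix $j\in O$ and choose $n$ with $x_{n-1}<w_j\le x_n$. Let $i(j)$ be the lane on which Ladder-Fit runs $j$, with $i(j)=0$ if it rejects $j$. Then
$$w_j\le x_{i(j)}+\sum_{i(j)<i\le n}(x_i-x_{i-1}). \tag{9}$$

Consider a lane $i$ with $i(j)<i\le n$. Throughout the run, the gain at $t_j$ is at least $w_j\ge\theta_i$. Yet $t_j$ was not open on lane $i$ when $j$ arrived. So an earlier job on that lane overlaps $[t_j,t_j+p)$. Let $j'$ be the first such job to be accepted, and let $s$ be its start.

When $j'$ arrived, $t_j$ was open on lane $i$, and $r_{j'}\le r_j\le t_j$. If $s>t_j$, then $t_j$ would have been an earlier admissible start for $j'$. Hence $t_j\in[s,s+p)$. Charge the term $x_i-x_{i-1}$ of (9) to $j'$. If $j$ is accepted, charge the term $x_{i(j)}$ to $j$ itself.

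At most $m$ jobs of $O$ start in $[s,s+p)$, because they all run in slot $s+p-1$. An accepted job on lane $i$ is therefore charged at most $x_i+m(x_i-x_{i-1})$. By (7), this is at most $(c-1)\theta_i+v$. That job gained at least $\theta_i$ when it was accepted, so
$$\sum_{j\in O}w_j\le(c-1)F(A)+v|A|.$$
With (8), this gives $F(O)\le cF(A)$.

For the explicit bound, put $\varepsilon=(e/v)^{1/m}-1$ and $x_i=x_{i-1}+\varepsilon\theta_i$. The left side of (7) is then
$$x_{i-1}+(m+1)\varepsilon\theta_i\le\big(1+(m+1)\varepsilon\big)\theta_i,$$
so (7) holds with $c=2+(m+1)\varepsilon$.

It remains to check that $x_m\ge1$. Let $\psi(x)=\int_0^xdt/\max\{v,t\}$, which is strictly increasing. Then
$$\psi(x_i)-\psi(x_{i-1})\ge\int_0^{\varepsilon\theta_i}\frac{dt}{\theta_i+t}=\ln(1+\varepsilon).$$
Thus $\psi(x_m)\ge m\ln(1+\varepsilon)=1+\ln(1/v)=\psi(1)$. ∎

For $v=1$, condition (7) also holds with $c=1/(1-(m/(m+1))^m)$ and $x_i=c\,(1-(m/(m+1))^i)$. This recovers the throughput bound of Ding et al. [6].

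## III. Performance Evaluation

We evaluate the proved bounds at the prices of [1] and report no simulations. A machine draws 140 W and earns 0.022 dollars per hour, and on-peak energy costs 0.13 dollars per kWh. Hence $v=19/110\approx0.173$.

| Setting | Bound on the ratio |
|---|---|
| any algorithm, $p=2$ | above $1.70$ |
| any algorithm, $p=4$ | above $2.15$ |
| any algorithm, $p\to\infty$ | at least $1+\ln(110/19)\approx2.756$ |
| Threshold-Fit, agreeable deadlines | at most $1+\ln(110/19)\approx2.756$ |
| Ladder-Fit, arbitrary deadlines, $M=100$, $q=1$ | below $4.83$ |
| Grid-Fit, arbitrary deadlines, any $M$ and $q$ | below $15.76$ |

At this margin the additive constant dominates the bound for Grid-Fit, and Ladder-Fit has the better guarantee in a center of this size. Grid-Fit shows that the coefficient of $\ln(1/v)$ is $1$ even when only one job can run at a time.

## IV. Conclusions

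For equal-size jobs decided on arrival with an exact energy forecast, the optimal randomized ratio over all job lengths is $\ln(1/v)+O(1)$, uniformly in the number of machines. For agreeable deadlines it is exactly $1+\ln(1/v)$.

We have not determined the additive term for arbitrary deadlines. It lies between $1$ and $14$, and it is at most $3$ in the limit of many lanes. It cannot always equal $1$, because the lower bound $4/3$ of [5] applies when $v=1$ and $m=1$. Jobs of different sizes and inexact forecasts are outside the scope of our results.
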